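\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\BV}{\mathrm{BV}}

\title{Stabilizing Vlasov--Poisson Plasmas without Observing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of a Vlasov--Poisson plasma must be observed in order to suppress its instabilities for all time, and show that no observation is needed. On the one-dimensional torus, we construct a single smooth external field under which the self-consistent field tends to zero for \emph{every} bounded initial density with mild velocity decay. No smallness, regularity or Penrose condition is imposed. The same field stabilizes all homogeneous equilibria at once: on a prescribed bounded set of data of bounded variation, the $L^1$ size of a perturbation never more than doubles, up to a prescribed tolerance. The field is a train of short pulses. Its potential is arbitrarily small, and its time-averaged strength is bounded by an absolute constant. This is sharp: if the strength is bounded in $L^p$ in time for some $p>1$, the guarantee is impossible, even with feedback from finitely many noisy sensors. When the average strength is allowed to grow, we also obtain Landau damping for arbitrarily large data in dimensions two and three.
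\end{abstract}

\section{Introduction}
Many velocity profiles of a collisionless plasma are unstable. A small perturbation of a two-stream or bump-on-tail profile creates an electric field that grows exponentially and then deforms the profile. A basic problem of plasma control is to prevent this with an external field.

If the state is known, one can cancel the self-consistent field and let phase mixing act. In experiments, however, only a few noisy macroscopic readings are available. Xia, Li and Mou~\cite{XLM1,XLM2} therefore treat the cancelling controller as an expert, and train a sensor-based policy to imitate it. In~\cite{XLM2} they prove that a small behavior cloning error can be amplified exponentially, while an online imitation loss $\epsilon^2$ gives polynomial bounds up to times of order $\epsilon^{-2/9}$. They ask when long-horizon stabilization is possible under partial observability. We take up the strongest form of this question:
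\begin{quote}
\textit{How much must be observed to stabilize a Vlasov--Poisson plasma forever?}
\end{quote}
One expects some observation to be necessary, because the sign of the correct response depends on the phase of the perturbation. We show that it is not, provided the actuator can deliver short pulses. Our contributions are as follows.
\begin{itemize}
\item We construct one open-loop field that produces nonlinear Landau damping for large and rough data, and stabilizes every homogeneous equilibrium over an infinite horizon (Theorem~\ref{thm:main}). It does not use the initial condition, the equilibrium, measurements or training data. Its time-averaged strength is bounded by an absolute constant.
\item We show that pulses are necessary. A policy bounded in $L^p$ in time, $p>1$, that leaves an equilibrium undisturbed has no effect on its perturbations, even with noisy sensors (Theorem~\ref{thm:nogo}). Hence our stability guarantee is achievable if and only if $p=1$ (Corollary~\ref{cor:threshold}).
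\item We extend open-loop damping and stabilization to large data in dimensions two and three, without the bound on the average strength (Theorem~\ref{thm:3d}).
\end{itemize}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:results} states the results and describes the controller. Section~\ref{sec:conclusion} lists open questions. The appendices contain the proofs.

\subsection{Related work}\label{sec:related}

\paragraph{Control of kinetic instabilities.}
Controllability by interior sources was studied in~\cite{Glass,GHK}. Stabilizing external fields have been computed by optimization~\cite{ELWY} and by eliminating the poles of the linearized problem~\cite{ELMY}. These open-loop fields are designed for a given initial perturbation. Unknown perturbations have been handled by feedback, from the distribution function or its moments~\cite{LWC,YH} or from density sensors~\cite{XLM1,XLM2}. The last two papers are the closest to ours. Their guarantees concern analytic data, uniformly Lipschitz controls and finite horizons, and depend on an imitation loss. Our controls are not uniformly Lipschitz, and Theorem~\ref{thm:nogo} explains why.

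\paragraph{Landau damping.}
Without control, nonlinear damping on the torus is known for small analytic or Gevrey perturbations of Penrose-stable equilibria~\cite{MV,BMM,GNR}. It fails for general data, since there are steady waves with nonzero field~\cite{BGK}, and at low regularity these exist arbitrarily close to stable equilibria~\cite{LZ}. Double-humped equilibria can be nonlinearly unstable~\cite{GS}. Our field removes these obstructions simultaneously.

\paragraph{Stabilization by fast forcing.}
Open-loop stabilization goes back to Kapitza's pendulum~\cite{Kapitza} and vibrational control~\cite{Meerkov}. For plasmas in high-frequency fields see the linear theory in~\cite{AS}, and for a nonlinear parabolic example see~\cite{KX}. We borrow periodic focusing by thin lenses from accelerator physics~\cite{CS}. Our single-particle map is an elliptic sawtooth map, which is known to be a piecewise rotation~\cite{Ashwin}. We also use velocity averaging~\cite{GLPS,DL,BD} and the Pfaffelmoser--Schaeffer estimate~\cite{Pf,Sch,BR}. To our knowledge, the use of such lenses against the self-consistent field, and the resulting nonlinear infinite-horizon theorems, are new.

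\section{Preliminaries: Vlasov--Poisson System and Control Policies}\label{sec:prelim}

\subsection{Vlasov--Poisson equations}
Let $\T=\R/\Z$. Other lengths reduce to this one by rescaling $x$ and $v$. We consider
\begin{equation}\label{eq:vp}
\pt_tf_t+v\,\pt_xf_t-(E_t+H_t)\,\pt_vf_t=0,\qquad \pt_xE_t=1-\rho_t,\qquad \int_\T E_t\,dx=0,
\end{equation}
where $\rho_t=\int f_t\,dv$ and $H$ is the control. We write $j_t=\int vf_t\,dv$, and $\|\cdot\|_p$ for $L^p$ norms. We have $E_t=\cE[f_t]$, where $\cE[g]$ is the convolution of $\int g\,dv$ with the periodic function equal to $x-\frac12$ on $(0,1)$. In particular,
\begin{equation}\label{eq:field}
\|\cE[g]\|_\infty\le\tfrac12\|g\|_1 .
\end{equation}
An \emph{equilibrium} is a probability density $\mu=\mu(v)$. It satisfies $\cE[\mu]=0$.

\begin{assumption}[Initial data]\label{ass:data}
The initial condition $f_0$ is a probability density with $(1+|v|)^4f_0\le B$ for some $B\ge1$.
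\end{assumption}
We denote this set of densities by $\cX_B$. Let $\cK_B\subset\cX_B$ be the subset on which also $|f_0|_{\BV}\le B$, where $|g|_{\BV}$ is the total mass of $|\nabla_{x,v}g|$. We set $\omega_g(r)=\sup_{|y|\le r}\|g(\cdot+y)-g\|_1$. This modulus is subadditive and at most $r|g|_{\BV}$.

All controls are assumed to have $\|H_t\|_{W^{1,\infty}}$ locally integrable in time. The classical one-dimensional theory (see \cite{Io,Hauray}; a given Lipschitz field does not affect it) provides a unique global solution whose density is bounded on bounded time intervals. It is $f_t=f_0\circ Z_t^{-1}$, where $Z_t(x,v)=(X_t,V_t)$ is the measure-preserving flow of
\[
\dot X_t=V_t,\qquad \dot V_t=-(E_t+H_t)(X_t).
\]
By \eqref{eq:field}, for any $R\ge t/2+\int_0^t\|H_s\|_\infty ds$,
\begin{equation}\label{eq:envelope}
|V_t-v|\le R,\qquad f_t(x,v)\le B\big(1+(|v|-R)_+\big)^{-4}.
\end{equation}

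\paragraph{The expert and phase mixing.}
Let $(U_tg)(x,v)=g(x-tv,v)$. The expert $H_t=-E_t$ produces $f_t^*=U_tf_0$ and $E_t^*=\cE[f_t^*]$. Write $\hat g(k,\xi)=\iint g\,e^{-2\pi i(kx+\xi v)}dx\,dv$. The $k$th Fourier coefficient of $\int U_tg\,dv$ is $\hat g(k,kt)$, which is at most $|g|_{\BV}/(2\pi|k|t)$ in modulus. Therefore
\begin{equation}\label{eq:mixing}
\|\cE[U_tg]\|_\infty\le |g|_{\BV}/t .
\end{equation}
An equilibrium is \emph{linearly unstable} if, for some integer $k\ge1$ and some $\lambda$ with $\operatorname{Re}\lambda>0$,
\begin{equation}\label{eq:root}
1+\int_0^\infty e^{-\lambda t}\,t\,\hat\mu(kt)\,dt=0,\qquad \hat\mu(\xi)=\int\mu\,e^{-2\pi i\xi v}dv .
\end{equation}

\subsection{Observation model and actuator budget}
We use the sensors of~\cite{XLM1,XLM2}. At times $\eta,2\eta,\dots$, the controller reads $\rho$ at $N$ fixed points, with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$. When sensors are present we take $f_0$ continuous, so that the readings are defined. A \emph{policy} chooses $H_t$ as a measurable function of past readings and private randomness. Open-loop control is the case $N=0$. For $p\in[1,\infty]$, let
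\[
[H]_p\coloneqq\sup_{t\ge0}\|H\|_{L^p([t,t+1];L^\infty(\T))}.
\]
A policy has \emph{$p$-budget $A$} if $[H]_p\le A$ for all readings. The cases $p=\infty$, $2$ and $1$ limit the peak strength, the power and the average strength, respectively.

\section{Theoretical results and the controller}\label{sec:results}

\subsection{Limitation of bounded actuators}\label{sec:limit}
A good controller should do little harm to a plasma that is already in equilibrium. For $p>1$, this requirement makes it ineffective.

\begin{theorem}[Harmless bounded policies have no effect]\label{thm:nogo}
Fix $p>1$, $A,T>0$, a sensor configuration, and continuous $\mu,f_0\in\cX_B$ with $\mu$ an equilibrium. Let $\pi_n$ be policies with $p$-budget $A$ whose rollouts from $\mu$ satisfy $\sup_{t\le T}\|f_t^{\pi_n}-\mu\|_1\to0$ in probability. Then their rollouts from $f_0$ satisfy
\[
\sup_{t\le T}\|E_t^{\pi_n}-E_t^0\|_\infty\to0\quad\text{in probability},
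\]
where $E^0$ is the field of the uncontrolled solution from $f_0$.
\end{theorem}
See Appendix~\ref{app:nogo} for the proof. The theorem does not exclude stabilization up to a fixed error floor, such as one set by the sensor noise.

\subsection{Guarantees for open-loop control}\label{sec:main}
The situation is different at $p=1$. The following is our main result.

\begin{theorem}[Stabilization and damping without observations]\label{thm:main}
Let $A\ge18$, $B\ge1$ and $\eps>0$. There is a potential $\Phi\in C^\infty([0,\infty)\times\T)$, depending only on these three numbers, such that $H=\pt_x\Phi$ satisfies
\[
[H]_1\le2A,\qquad \sup_{t\ge0}\|\Phi_t\|_\infty\le\eps,\qquad \lim_{t\to\infty}\|\Phi_t\|_\infty=0,
\]
and the solutions of \eqref{eq:vp} have the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every $f_0$ satisfying Assumption~\ref{ass:data}, with any constant, $\|E_t\|_\infty\to0$ as $t\to\infty$.
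\item If moreover $|f_0|_{\BV}<\infty$, then $\|f_t-U_tf_\infty\|_1\to0$ for some density $f_\infty$.
\item If $f_0\in\cK_B$, the solution follows the expert trajectory for all time:
\[
\sup_{t\ge0}\|f_t-f_t^*\|_1\le\frac{36}{A}\,\sup_{t\ge0}\|E_t^*\|_\infty+\eps .
\]
Consequently, for every equilibrium $\mu$,
\[
\sup_{t\ge0}\|f_t-\mu\|_1\le\Big(1+\frac{18}{A}\Big)\|f_0-\mu\|_1+\eps .
\]
\end{enumerate}
\end{theorem}
See Appendix~\ref{app:main} for the proof. The budget $2A$ does not depend on $B$, $\eps$ or $\mu$. Together, the two theorems locate the threshold for stabilization.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Let $\mu\in\bigcup_B\cK_B$ be a continuous, linearly unstable equilibrium. Fix $p\in[1,\infty]$ and any configuration of $N\ge0$ noisy sensors. The following statement holds if and only if $p=1$: there are constants $A,C$ such that, for all $B\ge1$ and $\eps>0$, some policy with $p$-budget $A$ achieves
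\[
\mathbb E\,\sup_{t\ge0}\|f_t-\mu\|_1\le C\|f_0-\mu\|_1+\eps\qquad\text{for all continuous }f_0\in\cK_B .
\]
\end{corollary}
See Appendix~\ref{app:cor} for the proof.

\paragraph{Interpretation.}
The controller imitates the expert's trajectory but not its actions, so a small imitation loss is not necessary for stability. Each particle is held in a small moving trap. An unknown force displaces it within the trap, and the trap pushes back with the correct sign. The feedback thus takes place inside the plasma.

\begin{remark}[What the theorem does not give]
The peak strength and the frequencies of $H$ grow without bound, and the proof gives no useful rate in (a). A small fraction of the particles may be accelerated to high speed, so closeness in $L^1$ does not imply closeness of kinetic energies.
\end{remark}

On $\T^d\times\R^d$, the system is \eqref{eq:vp} with gradients in place of derivatives and $E_t=\nabla\Delta^{-1}(1-\rho_t)$. Let $\cK_B^d$ be the set of probability densities supported in $\{|v|\le B\}$ with $\|f_0\|_{C^1}\le B$.

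\begin{theorem}[Dimensions up to three]\label{thm:3d}
Let $d\le3$, $B\ge1$ and $\eps>0$. There is a smooth potential with $\sup_t\|\Phi_t\|_\infty\le\eps$ and $\|\Phi_t\|_\infty\to0$ such that the following holds for $H=\nabla\Phi$. For every compactly supported $C^1$ probability density $f_0$, the classical solution is global, $\|E_t\|_q\to0$ for $1\le q<d/(d-1)$, and
\[
\|f_t-U_tf_\infty\|_1\le\eps e^{-t}\quad\text{for some density $f_\infty$ and all large }t .
\]
If $f_0\in\cK_B^d$, then also $\sup_{t\ge0}\|f_t-f_t^*\|_1\le\eps$.
\end{theorem}
See Appendix~\ref{app:3d} for the proof. Here we do not bound $[H]_1$.

\subsection{A pulsed-lens controller}\label{sec:lens}
Both constructions concatenate copies of one explicit field. Given $A\ge18$, call $\tau\in(0,\frac1{32}]$ \emph{admissible} if $1/(A\tau^2)$ is an integer. Set
\[
\ell=A\tau^2,\qquad \vartheta=\tau^{5/2},\qquad \kappa=\tau^{1/4}.
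\]
Let $S$ be smooth, odd and $1$-periodic, with $|S|\le\frac12$ and $S(y)=y$ for $|y|\le\frac12-\kappa$. Fix an even function $0\le\chi\in C_c^\infty(-1,1)$ of integral one, and let $\chi_\vartheta(t)=\vartheta^{-1}\chi(t/\vartheta)$. The \emph{lens field} is
\begin{equation}\label{eq:lens}
H_t^{A,\tau}(x)=2A\tau\sum_{n\ge1}\chi_\vartheta(t-n\tau)\,S(x/\ell).
\end{equation}
In dimension $d$ we apply $S$ to each coordinate. A pulse changes each velocity component by at most $A\tau$. The field is the gradient of a periodic potential of size $O(A^2\tau^{1/2})$.

\begin{theorem}[One periodic lens]\label{thm:lens}
Let $d=1$. There is an absolute constant $C$ such that, for all $A\ge18$, admissible $\tau$, $T\ge1$ and $f_0\in\cX_B$, the solution driven by $H^{A,\tau}$ satisfies
\[
\sup_{t\le T}\|f_t-f_t^*\|_1\le\frac{18}{A}\sup_{t\le T}\|E_t^*\|_\infty+C\,\omega_{f_0}(AT\tau)+CB^2(AT)^5\tau^{1/36}.
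\]
\end{theorem}
See Appendix~\ref{app:lens} for the proof. Thus a time-periodic field of fixed average strength already gives a horizon polynomial in $1/\tau$. We have not optimized the exponents.

\paragraph{Proof sketch.}
Write the position of a particle at time $n\tau$ as $\ell(m_n+r_n)$, with $m_n\in\Z$ and $|r_n|\le\frac12$. For ideal pulses and $E=0$, one finds $m_{n+1}=2m_n-m_{n-1}$ and $r_{n+1}=-r_{n-1}$. So phase space is tiled by cells that move at constant velocity and rotate by a quarter turn per pulse. The field $E$ adds to $r_n$ an alternating sum of its values, divided by $A$. Velocity averaging shows that $E$ cannot resonate with the rotation, so this sum is essentially bounded by $\sup|E|$. Only a boundary layer of relative area $O(\sup|E|/A)$ can then leave its cell. By \eqref{eq:field}, this layer creates a field of size $O(\sup|E|/A)$, and the estimate closes with a constant independent of $T$.

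To reach $T=\infty$, we switch to ever finer lenses. Each stage lasts long enough for the state at its beginning to phase mix. The main field left for the next stage is then the one created by the latest losses, and so the losses decrease geometrically.

\section{Conclusion}\label{sec:conclusion}
With noisy sensors, stabilization to arbitrary tolerance is decided by the actuator. Under a bound on power, no finite sensor array suffices. Under a bound on average strength, no sensor is needed, and a single field damps all solutions.

Several questions remain. We do not know whether the average strength can stay bounded in dimensions two and three, or whether a time-periodic field can give stability for all time. Our pulses are exactly calibrated and far finer than those of any present device. It would be useful to know how a few sensors can be traded against bandwidth and calibration error.

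\appendix

\section{Proof of results in Section~\ref{sec:limit}}

\subsection{Proof of Theorem~\ref{thm:nogo}}\label{app:nogo}
Let $P_{>J}$ and $P_{\le J}$ project onto the spatial modes $|k|>J$ and $|k|\le J$. We use the following form of velocity averaging. It matters later that the sources need only be integrable in time.

\begin{lemma}[Velocity averaging]\label{lem:avg}
Let $(\pt_t+v\pt_x)g=\pt_vg_1+g_2$ on $[0,T]\times\T\times\R$, with $g,g_1,g_2$ integrable. For $J\ge1$,
\[
\Big\|P_{>J}\!\int g\,dv\Big\|_{L^2_{t,x}}\le CJ^{-1/6}\Big(\|g(0)\|_2+\|g\|_{L^2_tL^2_{x,v}}+\|g_1\|_{L^1_tL^2_{x,v}}+\|g_2\|_{L^1_tL^2_{x,v}}\Big),
\]
where $C$ is absolute.
\end{lemma}
See Appendix~\ref{app:avg} for the proof.

\paragraph{Step 1: Weak continuity in the control.}
We may assume $p<\infty$. The applied fields lie in a bounded ball of $L^p([0,T];L^2)$. Its weak topology is compact and is given by a metric $d_w$. Let $H^n$ be deterministic controls with $[H^n]_p\le A$ that converge weakly to $H$, and let $f^n$ be the solutions from a fixed datum in $\cX_B$.

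By \eqref{eq:envelope}, all $f^n_t$ with $t\le T$ lie in one set $\cX_{B'}$. For a test function $\varphi(x,v)$, the functions $t\mapsto\iint\varphi f^n_t$ are equicontinuous, since $\int_s^t\|H^n\|_\infty\le A|t-s|^{1-1/p}$ when $0\le t-s\le1$. Along a subsequence, $f^n_t$ therefore converges weakly to some $f_t\in\cX_{B'}$, uniformly in $t$. The fields $E^n_t$ are uniformly Lipschitz, so they converge uniformly to $\cE[f_t]$.

Apply Lemma~\ref{lem:avg} to $g=\varphi f^n$, with
\[
g_1=(E^n+H^n)\varphi f^n,\qquad g_2=\big(v\pt_x\varphi-(E^n+H^n)\pt_v\varphi\big)f^n .
\]
The high modes of $\int\varphi f^n\,dv$ are uniformly small, so these averages converge strongly in $L^2_{t,x}$. They are bounded, so they also converge in $L^{p'}_tL^2_x$, where $p'=p/(p-1)<\infty$. We can thus pass to the limit in $H^n\pt_vf^n$, and $f$ solves \eqref{eq:vp} weakly with control $H$.

If $f\equiv\mu$, then $H\mu'=0$, so $H=0$. If $H=0$, then $f$ is the uncontrolled solution, by uniqueness. Arguing by contradiction and compactness, we obtain two implications, uniformly over controls with $[H]_p\le A$:
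\begin{enumerate}[label=(\roman*)]
\item if the solution from $\mu$ has small $\sup_{t\le T}\|f_t-\mu\|_1$, then $d_w(H,0)$ is small;
\item if $d_w(H,0)$ is small, then the solution from $f_0$ has small $\sup_{t\le T}\|E_t-E^0_t\|_\infty$.
\end{enumerate}

\paragraph{Step 2: The sensors.}
Let $\mathbb P_n$ and $\mathbb Q_n$ be the joint laws of the private randomness and the readings up to time $T$, when $\pi_n$ is run from $f_0$ and from $\mu$. Given the past, each reading is Gaussian under both laws, with variance $\sigma^2$ and a mean that is uniformly bounded by \eqref{eq:envelope}. There are at most $NT/\eta$ readings. The chain rule gives $\mathrm{KL}(\mathbb P_n\|\mathbb Q_n)\le K$ with $K$ independent of $n$. Hence every event $\Omega$ satisfies
\[
\mathbb P_n(\Omega)\log\big(1/\mathbb Q_n(\Omega)\big)\le K+\log2 .
\]
By (i), $d_w(H,0)\to0$ in $\mathbb Q_n$-probability. The field is the same function of the readings and private randomness in both experiments, so $d_w(H,0)\to0$ in $\mathbb P_n$-probability. Now (ii) concludes the proof.\qed

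\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
We follow the method of~\cite{BD}. Fix $k\ne0$ and let $\lambda=|k|^{2/3}$. Adding $\lambda g$ to both sides and using Duhamel's formula gives
\[
\hat g(t,k,0)=e^{-\lambda t}\hat g(0,k,kt)+\int_0^te^{-\lambda(t-s)}\big[\lambda\hat g+2\pi ik(t-s)\hat g_1+\hat g_2\big]\big(s,k,k(t-s)\big)\,ds .
\]
For $u\in L^2(\R)$ we have $\int|\hat u(kt)|^2dt=|k|^{-1}\|u\|_2^2$. Also $|k|te^{-\lambda t}\le|k|^{1/3}$. By Minkowski's inequality, the terms with $g(0)$, $g_1$ and $g_2$ are therefore bounded in $L^2_t$ by $C|k|^{-1/6}$ times the stated norms of their $k$th modes.

By Cauchy--Schwarz, the square of the remaining term is at most $\lambda\int_0^t|\hat g(s,k,k(t-s))|^2ds$. Its integral in $t$ is at most $\lambda|k|^{-1}=|k|^{-1/3}$ times the squared $L^2_{t,v}$ norm of the $k$th mode of $g$. Summing over $|k|>J$, with Minkowski's inequality once more, proves the claim.\qed

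\section{Proof of results in Section~\ref{sec:lens}}

\subsection{Proof of Theorem~\ref{thm:lens}}\label{app:lens}
We first state two lemmas, valid for $d\le3$. Trajectories are lifted to $\R^d$, and $|\cdot|_\infty$ is the maximum norm.

For $z=(x,v)$, let $m_0,m_1\in\Z^d$ be nearest to $x/\ell$ and $(x+\tau v)/\ell$. The points sharing $(m_0,m_1)$ form a \emph{cell}. The cells are the lattice translates of one parallelepiped, of volume $(\ell A\tau)^d$ and diameter $O(A\tau)$. Define the \emph{axis} of the cell and the \emph{margin} of $z$ by
\[
c(t)=\ell m_0+\frac{t\ell}{\tau}(m_1-m_0),\qquad
b(z)=\frac12-\max\Big\{\Big|\frac x\ell-m_0\Big|_\infty,\Big|\frac{x+\tau v}\ell-m_1\Big|_\infty\Big\}.
\]
Note that $c(n\tau)\in\ell\Z^d$. The set $\{b<\theta\}$ fills a fraction at most $4d\theta$ of each cell.

For the trajectory from $z$, put $F(t)=E_t(X_t)$ and $r_n=(X_{n\tau}-c(n\tau))/\ell$. We say that $z$ is \emph{trapped up to step $n$} if $|r_i|_\infty\le\frac12-2\kappa$ for $0\le i\le n$. Finally, let
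\[
\bar F_i=\frac1{\tau^2}\int_{-\tau}^\tau(\tau-|s|)F(i\tau+s)\,ds,\qquad
\Sigma_n(F)=\max_{1\le i\le i+2q\le n}\Big|\sum_{a=0}^q(-1)^a\bar F_{i+2a}\Big|_\infty,
\]
with $\Sigma_0(F)=0$.

\begin{lemma}[Trapping]\label{lem:trap}
Let $H=H^{A,\tau}$, with $\tau$ smaller than an absolute constant and $8T\le\tau^{-1/4}$. Assume $|v|\le\tau^{-1/4}$ and $|F|\le\Lambda$ on $[0,T]$, where $A\le\Lambda\le\tau^{-1/2}$. Suppose that $z$ is trapped up to step $n\le T/\tau$. Then:
\begin{enumerate}[label=(\roman*)]
\item $|V_t-v|\le C\Lambda\tau$ and $|X_t-c(t)|\le C\Lambda\tau^2$ for $t\le\min\{(n+2)\tau,T\}$;
\item if $(n+1)\tau\le T$, then
\[
|r_{n+1}|_\infty\le\frac12-b(z)+\frac1A\Big(\Sigma_n(F)+\frac12\sup_{[0,\tau]}|F|\Big)+\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[From trajectories to densities]\label{lem:density}
Suppose that $\sup_{s\le t}|V_s-v|\le\delta$ outside a set of initial points of $f_0$-mass at most $m$. Then $\|f_t-U_tf_0\|_1\le2m+C\omega_{f_0}((1+t)\delta)$.
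\end{lemma}
See Appendices~\ref{app:trap} and~\ref{app:density} for the proofs.

Now let $d=1$, and write
\[
R=AT,\qquad \alpha=\sup_{t\le T}\|E_t\|_\infty\le\tfrac12,\qquad \Delta=\sup_{t\le T}\|f_t-f_t^*\|_1\le2 .
\]
We may assume that $B^2R^5\tau^{1/36}$ is smaller than an absolute constant, as the claim is trivial otherwise. Then Lemma~\ref{lem:trap} applies with $\Lambda=A$. By \eqref{eq:envelope} we have $|V_t-v|\le3R$, and so, for $t\le T$,
\begin{equation}\label{eq:moments}
\|(1+|v|)f_t\|_{1}+\|(1+|v|)f_t\|_2\le CBR,\qquad
\|v^2f_t\|_1+\Big\|\int(1+|v|)f_t\,dv\Big\|_\infty\le CBR^2 .
\end{equation}

\paragraph{Step 1: The field does not resonate.}
We claim that there is a function $Q(z)\ge0$ with
\begin{equation}\label{eq:nonres}
\Sigma_n(F)\le\alpha+Q(z)\quad\text{whenever }(n+1)\tau\le T,\qquad \int Qf_0\,dz\le CB^2R^5\tau^{1/18}.
\end{equation}
With $y_a=\bar F_{i+2a}$, summation by parts gives
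\begin{equation}\label{eq:abel}
\sum_{a=0}^q(-1)^ay_a=\frac{y_0+(-1)^qy_q}2+\frac12\sum_{a=0}^{q-1}(-1)^a(y_a-y_{a+1}).
\end{equation}
The first term is at most $\alpha$ in modulus. In the second, split $F=F^{\rm lo}+F^{\rm hi}$ according to $E=P_{\le J}E+P_{>J}E$, with $J=\tau^{-1/3}$. Let $E_k,\rho_k,j_k$ denote Fourier coefficients. For $k\neq0$, the Poisson and continuity equations give
\begin{equation}\label{eq:derivative}
\frac d{dt}\big(E_k(t)e^{2\pi ikX_t}\big)=\big(j_k(t)-V_t\rho_k(t)\big)e^{2\pi ikX_t}.
\end{equation}

The contribution of $F^{\rm hi}$ to the last sum in \eqref{eq:abel} is at most its total variation $\mathrm{Var}(F^{\rm hi})$ on $[0,T]$. Apply Lemma~\ref{lem:avg} to $f$ and to $vf$, which solves
\[
(\pt_t+v\pt_x)(vf)=\pt_v\big((E+H)vf\big)-(E+H)f .
\]
Since $\int_0^T\|E+H\|_\infty\le3R$, we obtain $\|P_{>J}\rho\|_{L^2_{t,x}}+\|P_{>J}j\|_{L^2_{t,x}}\le CBR^2J^{-1/6}$. Sum \eqref{eq:derivative} over $J<|k|\le J'$, integrate its modulus against $f_0\,dz\,dt$, and use the last bound in \eqref{eq:moments}. Letting $J'\to\infty$ with Fatou's lemma gives
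\[
\int\mathrm{Var}(F^{\rm hi})f_0\,dz\le CBR^2\cdot\sqrt T\cdot BR^2J^{-1/6}\le CB^2R^5\tau^{1/18}.
\]

For the low modes, let $G=\frac d{dt}F^{\rm lo}$. Over a time $2\tau$, the velocity $V_t$ changes by at most $CA\tau$ and the position by at most $2\tau(|v|+3R)$. Since $\rho_k=\int e^{-2\pi ikX_t}f_0\,dz$ and $j_k=\int V_te^{-2\pi ikX_t}f_0\,dz$, these change by at most $C|k|BR\tau$ and $C|k|BR^2\tau$. Thus \eqref{eq:derivative} yields
\[
|G(t)|\le CJBR(1+|v|),\qquad |G(t+2\tau)-G(t)|\le CJ^2BR^2\tau(1+|v|)^2 .
\]
Group the terms of the last sum in \eqref{eq:abel} in consecutive pairs. Each pair is a second difference, bounded by $2\tau\sup_t|G(t+2\tau)-G(t)|$. There are at most $T/\tau$ pairs, and an unpaired term is bounded by $2\tau\sup|G|$. So $F^{\rm lo}$ contributes at most $CBR^3\tau^{1/3}(1+|v|)^2$. Since $\int(1+|v|)^2f_0\le CB$, this proves \eqref{eq:nonres}.

\paragraph{Step 2: Most particles stay trapped.}
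Call $z$ \emph{good} if
\[
|v|\le\tau^{-1/4},\qquad Q(z)\le\tau^{1/36},\qquad b(z)\ge\theta\coloneqq\frac{3\alpha}{2A}+\tau^{1/36}+3\kappa .
\]
A good point has $|r_0|\le\frac12-b(z)\le\frac12-2\kappa$. By Lemma~\ref{lem:trap}(ii), \eqref{eq:nonres} and induction, it is trapped up to step $\lfloor T/\tau\rfloor$. By Lemma~\ref{lem:trap}(i), $|V_t-v|\le CA\tau$ on $[0,T]$.

The first condition fails on mass at most $CB\tau^{3/4}$. The second fails on mass at most $CB^2R^5\tau^{1/36}$, by Markov's inequality. For the third, replace $f_0$ by the average of $f_0(\cdot+y)$ over $y$ in the cell centered at the origin. This costs $C\omega_{f_0}(A\tau)$ in $L^1$. As $\{b<\theta\}$ is invariant under the lattice of cells, its mass for the averaged density equals the fraction of a cell that it fills, which is at most $4\theta$. Altogether, the points that are not good have mass at most
\[
\frac{6\alpha}A+C\omega_{f_0}(A\tau)+CB^2R^5\tau^{1/36}.
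\]

\paragraph{Step 3: Closing the estimate.}
Lemma~\ref{lem:density} and \eqref{eq:field} give
\[
\Delta\le\frac{12\alpha}A+C\omega_{f_0}(R\tau)+CB^2R^5\tau^{1/36},\qquad \alpha\le\sup_{t\le T}\|E_t^*\|_\infty+\frac\Delta2 .
\]
Since $6/A\le\frac13$, the term $6\Delta/A$ can be absorbed on the left. This proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
We argue in each coordinate separately.

(i) Over a time $2\tau$, the velocity changes by at most $C\Lambda\tau$. By definition of the cell, $|v-\dot c|\le\ell/\tau=A\tau$. For $i<n$, the mean velocity on $[i\tau,(i+1)\tau]$ is $\dot c+A\tau(r_{i+1}-r_i)$, which is also within $A\tau$ of $\dot c$. Hence $|V_t-\dot c|\le C\Lambda\tau$ on the stated interval. Integrating from the nearest time $i\tau$ with $i\le n$ gives the bound on $X_t-c(t)$.

(ii) For $1\le i\le n$,
\[
\ell(r_{i+1}-2r_i+r_{i-1})=-\int_{-\tau}^\tau(\tau-|s|)\big(F(i\tau+s)+H_{i\tau+s}(X_{i\tau+s})\big)\,ds .
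\]
On the pulses $i\pm1$ the weight $\tau-|s|$ is at most $\vartheta$, and on pulse $i$ it is within $\vartheta$ of $\tau$. Each pulse has impulse at most $A\tau$, and $\vartheta A\tau/\ell=\tau^{3/2}$. Therefore, up to an error $3\tau^{3/2}$,
\[
r_{i+1}-2r_i+r_{i-1}=-\frac{\bar F_i}A-2\int\chi_\vartheta(s)\,S(X_{i\tau+s}/\ell)\,ds .
\]
By (i), for $|s|\le\vartheta$ we have $|X_{i\tau+s}-X_{i\tau}|/\ell\le\vartheta(\tau^{-1/4}+1)/\ell\le\kappa$. The particle thus stays in the linear part of $S$ during pulse $i$, and
\[
S(X_{i\tau+s}/\ell)=r_i+(X_{i\tau+s}-X_{i\tau})/\ell .
\]
For such $s$ we also have $|V_{i\tau+s}-V_{i\tau}|\le A\tau+\Lambda\vartheta\le2A\tau$. So the last quotient equals $sV_{i\tau}/\ell$ up to $2\tau^{3/2}$. The term linear in $s$ integrates to zero because $\chi$ is even. We arrive at
\begin{equation}\label{eq:rec}
\big|r_{i+1}+r_{i-1}+\bar F_i/A\big|\le7\tau^{3/2},\qquad 1\le i\le n .
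\end{equation}
Initially $|r_0|\le\frac12-b(z)$. Moreover $|X_\tau-x-\tau v|\le\frac{\tau^2}2\sup_{[0,\tau]}|F|+\vartheta A\tau$, so
\[
|r_1|\le\frac12-b(z)+\frac1{2A}\sup_{[0,\tau]}|F|+\tau^{3/2}.
\]
Iterating \eqref{eq:rec} expresses $r_{n+1}$ as $\pm r_0$ or $\pm r_1$, minus $(\bar F_n-\bar F_{n-2}+\cdots)/A$, plus errors. All the errors add up to at most $8T\tau^{1/2}\le\kappa$.\qed

\subsection{Proof of Lemma~\ref{lem:density}}\label{app:density}
The map $\Psi(z)=(X_t-tV_t,V_t)$ preserves measure, and $U_{-t}f_t=f_0\circ\Psi^{-1}$. Hence
\[
\|f_t-U_tf_0\|_1=\int|f_0-f_0\circ\Psi|=2\int(f_0-f_0\circ\Psi)_+ .
\]
The exceptional set contributes at most $2m$. Elsewhere, $|\Psi(z)-z|\le r\coloneqq2(1+t)\delta$. Let $D_r(z)$ be the average of $|f_0(z+y)-f_0(z)|$ over $|y|\le r$, so that $\int D_r\le\omega_{f_0}(r)$. Averaging the triangle inequality over the ball of radius $r$ around $z$ gives
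\[
|f_0(z)-f_0(\Psi(z))|\le D_r(z)+4^dD_{2r}(\Psi(z)).
\]
Integrating and using the subadditivity of $\omega_{f_0}$ proves the claim.\qed

\section{Proof of results in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: Construction of the field.}
Let $\eps_n=2^{-n-3}\eps$ and $t_0=0$. Suppose that $H$ has been defined on $[0,t_n]$. By \eqref{eq:envelope}, the densities of all solutions with $f_0\in\cX_{B+n}$ are uniformly bounded on $[0,t_n]$. Their fields are therefore uniformly Lipschitz, and their flows $Z_{t_n}$ uniformly bi-Lipschitz. So there is a constant $B_n$ such that, for all these solutions,
\begin{equation}\label{eq:Bn}
f_{t_n}\in\cX_{B_n},\qquad |g\circ Z_{t_n}^{-1}|_{\BV}\le B_n\quad\text{whenever }|g|_{\BV}\le B+n .
\end{equation}
First choose $T_n=1+B_n/\eps_n$. Then choose an admissible $\tau_n$ so small that the potential of $H^{A,\tau_n}$ is at most $\eps_n$ and, with $C$ from Theorem~\ref{thm:lens},
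\begin{equation}\label{eq:taun}
CB_nA(T_n+1)\tau_n+CB_n^2A^5(T_n+1)^5\tau_n^{1/36}\le\eps_n .
\end{equation}
Choose $t_{n+1}-t_n\in[T_n,T_n+1]$ to be an odd multiple of $\tau_n/2$, and set $H_t=H^{A,\tau_n}_{t-t_n}$ on $[t_n,t_{n+1}]$.

The field vanishes near each $t_n$, so it is smooth, and its potential has the stated bounds. A pulse of stage $n$ has impulse at most $A\tau_n$. Assign to it the interval of length $\tau_n\le\frac1{32}$ that ends at its center. These intervals do not overlap, and so $[H]_1\le2A$.

\paragraph{Step 2: A contraction between stages.}
Let $f_0$ satisfy Assumption~\ref{ass:data}, and let $n$ be large enough that $f_0\in\cX_{B+n}$. Define
\[
\Delta_n=\sup_{t_n\le t\le t_{n+1}}\|f_t-U_{t-t_n}f_{t_n}\|_1,\qquad a_n=\sup_{s\ge0}\|\cE[U_sf_{t_n}]\|_\infty .
\]
Let $e_n$ be the $L^1$ distance from $f_0$ to $\{g\in L^1:|g|_{\BV}\le B+n\}$. Then $e_n\to0$. Since the flow preserves measure, \eqref{eq:Bn} shows that the distance from $f_{t_n}$ to $\{g\in L^1:|g|_{\BV}\le B_n\}$ is at most $e_n$. Together with \eqref{eq:field} and \eqref{eq:mixing}, this gives
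\[
\omega_{f_{t_n}}(r)\le B_nr+2e_n,\qquad \sup_{s\ge T_n}\|\cE[U_sf_{t_n}]\|_\infty\le\eps_n+e_n .
\]
Apply Theorem~\ref{thm:lens} to $f_{t_n}$, using the first bound and \eqref{eq:taun}. Then compare $f_{t_{n+1}}$ with $U_{t_{n+1}-t_n}f_{t_n}$, using the second bound and \eqref{eq:field}. We obtain
\begin{equation}\label{eq:contraction}
\Delta_n\le\frac{18}Aa_n+\eps_n+Ce_n,\qquad a_{n+1}\le\frac12\Delta_n+\eps_n+e_n .
\end{equation}
As $A\ge18$, it follows that $a_{n+1}\le\frac12a_n+\frac32\eps_n+Ce_n$.

\paragraph{Step 3: Conclusion.}
The last inequality gives $a_n\to0$, and then $\Delta_n\to0$. On $[t_n,t_{n+1}]$ we have $\|E_t\|_\infty\le a_n+\Delta_n/2$. This proves (a).

If $|f_0|_{\BV}<\infty$, then $e_n=0$ for large $n$. So $\sum a_n$ and $\sum\Delta_n$ converge. Since $U_t$ is an isometry of $L^1$, the family $U_{-t}f_t$ is Cauchy as $t\to\infty$. This proves (b).

If $f_0\in\cK_B$, then \eqref{eq:contraction} holds with $e_n=0$ for all $n\ge0$. Hence $\sum a_n\le2a_0+3\sum\eps_n$, and
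\[
\sup_{t\ge0}\|f_t-U_tf_0\|_1\le\sum_n\Delta_n\le\frac{36}Aa_0+4\sum_n\eps_n=\frac{36}Aa_0+\eps .
\]
Finally, $\|U_tf_0-\mu\|_1=\|f_0-\mu\|_1$, and $a_0=\sup_t\|E_t^*\|_\infty\le\frac12\|f_0-\mu\|_1$ by \eqref{eq:field}. This proves (c).\qed

\subsection{Proof of Corollary~\ref{cor:threshold}}\label{app:cor}
For $p=1$, ignore the sensors and use Theorem~\ref{thm:main}(c).

Suppose the statement holds for some $p>1$. Let $k,\lambda$ be as in \eqref{eq:root}. The data $f_0=\mu(v)(1+s\cos2\pi kx)$ with $0\le s\le1$ lie in one set $\cK_B$. Take the policies for this $B$ and a sequence $\eps\to0$. The case $s=0$ shows that they satisfy the hypothesis of Theorem~\ref{thm:nogo} for every $T$. By that theorem and \eqref{eq:field}, the \emph{uncontrolled} solutions satisfy $\|E_t\|_\infty\le Cs$ for all $t\ge0$. In particular, as $s\to0$ their flows approach free transport, and $\|f_t-\mu\|_1\to0$ locally uniformly in $t$. Duhamel's formula now gives
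\[
\rho_k(t)+\int_0^t(t-r)\,\hat\mu(k(t-r))\,\rho_k(r)\,dr=\frac s2\,\hat\mu(kt)+o(s),
\]
locally uniformly in $t$, where the error comes from $E\,\pt_v(f-\mu)$. So $\rho_k/s$ converges to the solution of this Volterra equation with right side $\frac12\hat\mu(kt)$. That solution is bounded on $[0,\infty)$, because $|\rho_k|\le2\pi k\|E\|_\infty$. Taking the Laplace transform at $\lambda$ and using \eqref{eq:root}, we get
\[
0=\int\frac{\mu(v)}{\lambda+2\pi ikv}\,dv .
\]
The right side has positive real part, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm:3d}}\label{app:3d}
We use the classical local theory (see \cite{BR,Rein}), which a given smooth field does not affect. A compactly supported $C^1$ datum has a unique local classical solution. It continues as long as its velocity support is bounded, and its $C^1$ norm is controlled by that bound, the datum and the field. The next lemma bounds the support uniformly in $\tau$.

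\begin{lemma}[Velocity support]\label{lem:support}
Let $f_0\in\cK_B^d$ with $d\le3$. Suppose that $H$ is smooth and $\int_s^t\|H\|_\infty\le2A(t-s)+1$ for $0\le s\le t\le1$. Then the solution exists on $[0,1]$, and its velocity support is bounded in terms of $A$ and $B$.
\end{lemma}
See Appendix~\ref{app:support} for the proof. The main step is the following claim: for $A$ large in terms of $B$, and all admissible $\tau$ small in terms of $A$ and $B$, the field $H^{A,\tau}$ gives
\begin{equation}\label{eq:unit}
\sup_{t\le1}\|f_t-U_tf_0\|_1\le CA^{-1/2}\qquad\text{for all }f_0\in\cK_B^d .
\end{equation}
Here and in Steps 1--3, $C$ depends only on $B$. By Lemma~\ref{lem:support}, $\|\rho_t\|_\infty$ is bounded independently of $\tau$. Hence $\|E_t\|_{C^{3/4}}\le\Lambda$ for some $\Lambda=\Lambda(A,B)\ge A$.

\paragraph{Step 1: Safe particles.}
For a cell with axis $c$, let $F_c(t)$ be the average of $E_t$ over the cube of side $\ell$ centered at $c(t)$. Put $Q_c(t)=|F_c(0)|+\int_0^t|\dot F_c|$. Call a point $z\in\operatorname{supp}f_0$ of this cell \emph{safe at time $t$} if
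\[
b(z)\ge2Q_c(t)/A+4\kappa .
\]
Such a point is trapped up to step $\lfloor t/\tau\rfloor$. Indeed, it is trapped up to step $0$. Suppose it is trapped up to step $n$, with $(n+1)\tau\le t$. By Lemma~\ref{lem:trap}(i) and the H\"older bound, $|F-F_c|\le C\Lambda^2\tau^{3/2}$ on $[0,(n+1)\tau]$. By \eqref{eq:abel}, $\Sigma_n(F_c)\le\frac32Q_c(t)$. Therefore
\[
\Sigma_n(F)+\tfrac12\sup_{[0,\tau]}|F|\le2Q_c(t)+C\Lambda^2\tau^{1/2}\le2Q_c(t)+\kappa,
\]
and Lemma~\ref{lem:trap}(ii) completes the induction. In particular, $|V_s-v|\le C\Lambda\tau\le1$ for $s\le t$.

Let $m(t)$ be the mass of the points that are not safe at time $t$, and let
\[
y(t)=1+\int_0^t\|\nabla_{s,x}E_s\|_1\,ds .
\]
The unsafe part of a cell has relative volume at most $4d(2Q_c(t)/A+4\kappa)$. Only cells with $|\dot c|\le B+1$ matter, and $\dot c\in A\tau\Z^d$. For each value of $\dot c$ and each time, the cubes centered at the axes tile $\T^d$. Sum over the cells, using $f_0\le B$, $\|E_0\|_1\le C$ and $\kappa\le1/A$. We get
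\begin{equation}\label{eq:m}
m(t)\le Cy(t)/A .
\end{equation}

\paragraph{Step 2: Energy.}
The energy $W_t=\iint|v|^2f_t+\int|E_t|^2$ satisfies $W_0\le C$ and
\begin{equation}\label{eq:energy}
\dot W_t=-2\int H_t(X_t)\cdot V_t\,f_0\,dz .
\end{equation}
In particular $W_t\le CA^2$. To improve this, split each trajectory at the time it stops being safe. Before that time, write $-2H\cdot V=\frac d{dt}|V|^2+2E\cdot V$. Since $|V|\le B+1$, $f_t\le B$ and $\|E_t\|_1\le C$, these portions contribute at most $C$ in total. The remaining portions contribute at most $2\int_0^t\|H_s\|_\infty(m(s)W_s)^{1/2}ds$, by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:W}
W_t^{1/2}\le C+\int_0^t\|H_s\|_\infty\,m(s)^{1/2}ds,\qquad M_t\coloneqq\iint(1+|v|)f_t\le C+(m(t)W_t)^{1/2}.
\end{equation}

\paragraph{Step 3: Bootstrap.}
The derivatives $\nabla E$ and $\pt_tE=\nabla\Delta^{-1}\operatorname{div}j$ are Calder\'on--Zygmund transforms of $\rho$ and $j$. Their operator norms on $L^r$ are at most $C/(r-1)$ for $1<r\le2$. The usual interpolation between $f_t\le B$ and $W_t\le CA^2$ gives $\|\rho_t\|_{5/4}+\|j_t\|_{5/4}\le CA^2$. Take $r=1+1/\log A$ and interpolate between $L^1$ and $L^{5/4}$. Since $M_t\ge1$, this yields
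\[
\dot y(t)\le CM_t\log A .
\]
Let $\lambda=\frac14\log A$, and suppose that $y(s)\le e^{\lambda(1+s)}$ for $s\le t$. This holds strictly at $t=0$. For $\lambda\tau\le1$, formula \eqref{eq:lens} gives $\int_0^s\|H_u\|_\infty e^{\lambda u/2}du\le CAe^{\lambda s/2}/\lambda$. Then \eqref{eq:m} and \eqref{eq:W} imply, for $s\le t$,
\[
W_s^{1/2}\le C+C\sqrt A\,e^{\lambda(1+s)/2}/\lambda,\qquad M_s\le C+Ce^{\lambda(1+s)}/\lambda .
\]
Therefore, for large $A$,
\[
y(t)\le1+C\lambda\big(1+\lambda^{-2}e^{\lambda(1+t)}\big)\le\tfrac12e^{\lambda(1+t)} .
\]
By continuity, $y(1)\le e^{2\lambda}=\sqrt A$. So $m(1)\le CA^{-1/2}$, and Lemma~\ref{lem:density} gives \eqref{eq:unit} once $\Lambda\tau\le A^{-1/2}$.

\paragraph{Step 4: Concatenation.}
Let $\eps_n=\eps e^{-n-3}$ and $t_0=0$, and suppose that $H$ is defined on $[0,t_n]$. By Lemma~\ref{lem:support} and the local theory, every compactly supported $C^1$ datum has a solution up to $t_n$, and data in $\cK^d_{B+n}$ are mapped into one set $\cK^d_{B_n}$. By \eqref{eq:unit}, we can choose $A_n$ and then $\tau_n$ so that both the error on $\cK^d_{B_n}$ and the potential are at most $\eps_n$. Apply $H^{A_n,\tau_n}$ for a time $t_{n+1}-t_n\in[\frac12,1]$ that is an odd multiple of $\tau_n/2$.

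For any datum, $\|U_{-t}f_t-U_{-t_n}f_{t_n}\|_1\le\eps_n$ on $[t_n,t_{n+1}]$ for all large $n$. If $f_0\in\cK_B^d$, this holds for all $n$. Summing, and using $t_{n+1}\le n+1$, gives both $L^1$ estimates. Finally, $g\mapsto\cE[g]$ is bounded from $L^1$ to $L^q$ for $q<d/(d-1)$, and $\cE[U_tg]\to0$ for smooth compactly supported $g$. By density, $\|\cE[U_tf_\infty]\|_q\to0$, and hence $\|E_t\|_q\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:support}}\label{app:support}
This is the argument of~\cite{Pf,Sch,BR}. We include it to check that it uses $H$ only through the stated bound. Constants depend on $A$ and $B$. Multiplying by a fixed profile in the extra velocities reduces the proof to $d=3$.

Fix a compact interval of existence $[0,T']\subset[0,1]$. Let $P$ be the largest speed on the support during this interval, which we may assume to be large. By \eqref{eq:energy}, the kinetic energy is bounded, so $\|\rho_t\|_{5/3}\le C$. The force kernel is at most $C|x|^{-2}$, where $|x|$ is the distance on the torus, and
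\begin{equation}\label{eq:interp}
\big\||x|^{-2}*\varrho\big\|_\infty\le C\|\varrho\|_{5/3}^{5/9}\|\varrho\|_\infty^{4/9}.
\end{equation}
Thus $\|E_t\|_\infty\le CP^{4/3}$. Put $Q=P^{1/3}$ and $h=c/P$, with $c$ small. In a time window $I$ of length at most $h$, every velocity changes by at most $Q/10$ and every position by at most $\frac14$.

Fix a trajectory $(X^*,V^*)$ in the support. Label the other trajectories by their state $(x,v)$ at the start $s_0$ of $I$, and let $u=|v-V^*_{s_0}|$. Then
\[
\int_I|E_s(X^*_s)|\,ds\le C\iint f_{s_0}\int_I|X_s-X_s^*|^{-2}\,ds\,dx\,dv .
\]
Let $r(v)=P^{1/2}/(|v|^2u)$. We split the integral into three parts.
\begin{itemize}
\item The particles with $\min\{|v|,u\}\le Q$ have spatial density at most $CQ^3$ throughout $I$. By \eqref{eq:interp}, they contribute at most $ChQ^{4/3}$.
\item For the others, $|V_s|$ and $|V_s-V_s^*|$ stay comparable to $|v|$ and $u$. Changing variables to the state at time $s$, the part where $|X_s-X_s^*|\le r(v)$ contributes at most
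\[
C\int_I\int_{Q/2\le|w|,\,|w-V_s^*|\le2P}\frac{P^{1/2}\,dw\,ds}{|w|^2|w-V_s^*|}\le ChP^{1/2}\log P .
\]
\item In the remaining part, the component of $X_s-X_s^*$ along $v-V_{s_0}^*$ moves monotonically with speed at least $u/2$, and only boundedly many periodic images are involved. The time integral is therefore at most $C/(u\,r(v))=C|v|^2P^{-1/2}$. By the energy bound, this part contributes at most $CP^{-1/2}\le ChP^{1/2}$.
\end{itemize}
Summing over at most $1+1/h$ windows gives $P\le C+CP^{1/2}\log P$. So $P$ is bounded independently of $T'$, and the solution continues to time $1$.\qed

\end{document}
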